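# Spectral and Minimum-Degree Turán Theorems for s-Plexes

Claude

*Autonomous unpublished manuscript*

**Abstract** An $s$-plex is a set of vertices each of which has fewer than $s$ non-neighbors in the set. We prove a Motzkin-Straus inequality for $n$-vertex graphs with no $s$-plex on more than $t$ vertices. When $s$ divides $t$ and $2s\le t\le n$, it determines the maximum spectral radius of such a graph up to an additive error $O(\sqrt{s\log 2s})$ that does not depend on $n$ or $t$. It also determines this maximum asymptotically whenever $s$ and $t$ are linear in $n$, with no divisibility assumption. We further show that a graph of minimum degree $\delta$ that is not itself an $s$-plex contains one on at least $sn/(n-1-\delta+O(\sqrt s))$ vertices, and that the order $\sqrt s$ is best possible. The classical bound obtained from Lovász's partition theorem has an error as large as $s$ in this place. The proofs combine Lovász's argument with discrepancy theory.

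**Keywords** Clique relaxations, $s$-plex, $k$-independence number, Motzkin-Straus formulation, Turán's theorem, Wilf's bound, discrepancy.

## 1 Introduction

Let $G=(V,E)$ be a simple graph with $n$ vertices, $m$ edges, minimum degree $\delta(G)$ and clique number $\omega(G)$. Write $A_G$ for its adjacency matrix, $\lambda_G$ for its spectral radius and $\bar G$ for its complement. For a nonnegative vector $x$, let $|x|$ be the sum of its entries. The all-ones vector is denoted by $e$.

In 1965, Motzkin and Straus [12] showed that every $x\ge0$ satisfies

$$x^TA_Gx\le\Big(1-\frac1{\omega(G)}\Big)|x|^2. \tag{1}$$

The choice $x=e$ gives Turán's theorem [16]. In 1986, Wilf [17] substituted the Perron vector and obtained $\lambda_G\le(1-1/\omega(G))n$.

This paper concerns the corresponding questions for a clique relaxation due to Seidman and Foster [13]. For a positive integer $s$, a set $S\subseteq V$ is an *$s$-plex* if $\bar G[S]$ has maximum degree at most $s-1$. The largest size of an $s$-plex is denoted by $\omega_s(G)$. It is also known as the $(s-1)$-independence number of $\bar G$. Throughout, $t$ is an integer with

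$$s\le t\le n,\qquad \omega_s(G)\le t,\qquad\text{and}\qquad p:=1-\frac st.$$

Stozhkov, Buchanan, Butenko and Boginski [15] extended (1) to an exact cubic formulation of $\omega_s(G)$, in which missing edges receive fractional weights and are called *fake edges*. Their formulation was later regularized in [1]. They derived Turán-type and Wilf-type bounds from it. For fixed $s$ and $t$, those bounds have leading coefficient $1-1/t$, as for cliques.

The better coefficient $p$ is known for degrees and edges. Lovász's 1966 partition theorem [10] gives the bound of Hopkins and Staton [8],

$$\omega_s(G)\ge\frac{n}{\lceil (n-\delta(G))/s\rceil}. \tag{2}$$

In 2017, improving on Caro and Hansberg [3], Kogan [9] proved that

$$\frac{2m}{n}\le pn+s-1. \tag{3}$$

When $s$ is large, both bounds can lose an additive term of order $s$ on the scale of the degrees. If $t$ is proportional to $n$, this costs a constant factor in the size of the $s$-plex.

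Our main result is a version of (1) for $s$-plexes with an explicit second-order term. Let $q_t(x)$ be the sum of the squares of the $t$ largest entries of $x$. Theorem 1 states that every $x\ge 0$ satisfies

$$x^TA_Gx\le p|x|^2+s\,q_t(x)+O\big(\sqrt{s\log 2s}\big)\,|x|\,\|x\|_\infty,$$

with an absolute implied constant. To describe the consequences, put

$$\Lambda=\Lambda(n,s,t):=\frac12\Big(pn+s+\sqrt{(pn-s)^2+4pst}\Big). \tag{4}$$

- If $s\mid t$ and $t\ge2s$, the largest possible value of $\lambda_G$ is $\Lambda+O(\sqrt{s\log 2s})$, and the largest possible average degree is $pn+st/n+O(\sqrt s)$. Both statements hold for every $n\ge t$.
- If $s/n$ and $t/n$ tend to positive limits, the largest possible value of $\lambda_G$ is $\Lambda+o(n)$, whether or not $s\mid t$.
- If $V$ is not an $s$-plex, the ceiling in (2) can be removed at the price of adding $O(\sqrt s)$ to $n-\delta(G)$. No correction of smaller order in $s$ is valid for all graphs.

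We do not determine the exact extremal values, and we make no attempt to optimize the absolute constants.

Several ideas are borrowed. Splitting a graph so as to minimize the weight inside the parts is Lovász's argument [10]. Our passage from degree bounds to quadratic forms is a continuous version of deleting a vertex of extreme degree. Such deletions are used in [3] and in work on full subgraphs [4,6], which gives related estimates for edge counts. The rounding step iterates partial colorings, as Spencer did [14], using the following theorem of Lovett and Meka [11]. We have rescaled their cube and let their tolerance parameter tend to zero.

**Lemma 1** *Let $a_1,\dots,a_k\in\mathbb R^f$ and $z\in[0,1]^f$. Let $c_1,\dots,c_k\ge0$ satisfy $\sum_j\exp(-c_j^2/16)\le f/16$. Then there is $z'\in[0,1]^f$ with at least $f/2$ entries in $\{0,1\}$ such that $|a_j^T(z'-z)|\le c_j\|a_j\|_2$ for all $j$.*

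Section 2 proves the Motzkin-Straus inequalities, and Section 3 derives the bounds. Section 4 gives the matching constructions. Section 5 lists what remains open.

## 2 Motzkin-Straus inequalities for s-plex

Write $B=A_{\bar G}$. A set with characteristic vector $z$ is an $s$-plex exactly when $(Bz)_v<s$ for all $v\in\operatorname{supp}(z)$. We will use the identity

$$x^TA_Gx=|x|^2-\|x\|_2^2-x^TBx. \tag{5}$$

The letters $C,C_1,C_2,C_3$ denote positive absolute constants, and logarithms are natural.

### 2.1 An inequality with uniform fake edges

We start with Lovász's argument, allowing repeated vertices.

**Lemma 2** *Let $Y\in\mathbb Z_+^n$ and let $k$ be a positive integer. If $(BY)_v+s(Y_v-1)<ks$ for every $v\in\operatorname{supp}(Y)$, then $|Y|\le kt$.*

*Proof* Take $Y_v$ copies of each vertex $v$. Give weight $s$ to each pair of copies of the same vertex, and weight 1 to each pair of copies of vertices adjacent in $\bar G$. Every copy has weighted degree less than $ks$.

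Partition the copies into $k$ classes so that the total weight inside the classes is smallest. Each copy has weighted degree less than $s$ in its own class, since otherwise moving it would reduce the total. Hence each class consists of copies of distinct vertices, and these vertices form an $s$-plex. □

This already gives an inequality with explicit constants, which is the useful one for small $s$.

**Proposition 1** *Every $x\ge0$ satisfies $x^TA_Gx\le p|x|^2+(s-1)\|x\|_2^2$.*

*Proof* For $Y\in\mathbb Z_+^n$, let $\Psi(Y)=Y^TBY+s\sum_vY_v(Y_v-1)$. If $Y\neq0$, Lemma 2 shows that some $v\in\operatorname{supp}(Y)$ satisfies

$$(BY)_v+s(Y_v-1)\ge s(|Y|/t-1).$$

Lowering $Y_v$ by one decreases $\Psi$ by twice the left-hand side. By induction, $\Psi(Y)\ge s|Y|^2/t-2s|Y|$.

Take $Y=\lfloor Nx\rfloor$, divide by $N^2$ and let $N\to\infty$. This gives $x^TBx+s\|x\|_2^2\ge s|x|^2/t$. Now apply (5). □

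In the language of [15], Proposition 1 says that giving every fake edge the weight $1-1/s$ yields a valid lower bound on $\omega_s(G)$. At $x=e$ it reduces to (3). Our aim is to show that, up to a smaller error, only $t$ entries of $x$ need to pay the factor $s$.

### 2.2 Rounding fractional s-plexes

The next lemma gives a one-sided rounding error that does not depend on how many ones a row contains.

**Lemma 3** *Let $M$ be a 0-1 matrix with at most $N$ columns and at most $\rho N$ rows, where $\rho\ge1$. Let $z$ have entries in $[0,1]$, and let $\varepsilon>0$. Then there is a binary vector $z^*$ with $\operatorname{supp}(z^*)\subseteq\operatorname{supp}(z)$ such that*

$$|z^*|\ge|z|-\varepsilon N\qquad\text{and}\qquad Mz^*\le Mz+C_1\Big(1+\frac{\log 2\rho}{\varepsilon}\Big)e .$$

*Proof* We modify $z$ in rounds $i=0,1,\dots$, never changing an entry that equals 0 or 1. At the start of round $i$, at most $2^{-i}N$ entries will be fractional. Put

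$$\varepsilon_i=\frac\varepsilon3\Big(\frac43\Big)^i,\qquad c_i=4\sqrt{\log(2^{i+6}\rho)}.$$

In round $i$, first decrease every fractional entry by $\varepsilon_i$, stopping at zero if necessary. Let $F$ be the set of entries that are still fractional, and let $f=|F|$. Then proceed as follows.

1. If $f<32$, round these entries up and stop.
2. If $32\le f\le2^{-i-1}N$, go to the next round.
3. Otherwise, apply Lemma 1 to the entries in $F$. Use the rows of $M$ restricted to $F$ with parameter $c_i$, and the all-ones vector with parameter 0.

In the third case Lemma 1 applies, because

$$1+\rho N\exp(-c_i^2/16)=1+2^{-i-6}N\le1+f/32\le f/16 .$$

It preserves the sum of the entries and leaves at most $f/2\le2^{-i-1}N$ of them fractional. The process therefore terminates, and the total loss in $|z|$ is at most $\sum_i\varepsilon_i2^{-i}N=\varepsilon N$.

Consider a row with $d$ ones in $F$ during a round of the third kind. The initial decrease lowers its value by at least $\varepsilon_id$, and Lemma 1 raises it by at most $c_i\sqrt d$. The net increase is at most

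$$c_i\sqrt d-\varepsilon_id\le\frac{c_i^2}{4\varepsilon_i}=\frac{12}{\varepsilon}\Big(\frac34\Big)^i\log(2^{i+6}\rho).$$

These quantities sum to $O(\varepsilon^{-1}\log2\rho)$. The final rounding adds less than 32. □

**Lemma 4** *If $z\in[0,1]^n$ satisfies $(Bz)_v\le s$ for every $v\in\operatorname{supp}(z)$, then*

$$|z|\le t+C_2|\operatorname{supp}(z)|/\sqrt s .$$

*Proof* Let $N=|\operatorname{supp}(z)|$, $\eta=3C_1/\sqrt s$ and $C_2=3C_1+1$. Since $|z|\le N$, we may assume $\eta<1$.

Apply Lemma 3 to $(1-\eta)z$ and the principal submatrix of $B$ on $\operatorname{supp}(z)$, with $\rho=1$ and $\varepsilon=1/\sqrt s$. Every row ends with value at most $(1-\eta)s+2C_1\sqrt s<s$. The resulting binary vector thus represents an $s$-plex, and

$$t\ge(1-\eta)|z|-N/\sqrt s\ge|z|-C_2N/\sqrt s .\qquad\square$$

The next proposition is a form of Lemma 2 in which the number of classes need not be an integer. The idea is to split off one piece worth between one and two classes, and to apply Lemma 4 to that piece alone. This keeps the rounding error from being multiplied by the number of classes.

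**Proposition 2** *Let $\sigma\ge s$ be real and let $P\subseteq V$ satisfy $|P|\le t$. Put $M=B+sI_P$, where $I_P$ is the diagonal 0-1 matrix indicating $P$. Suppose that $y\ge0$ is binary outside $P$ and that $(My)_v\le\sigma$ for every $v\in\operatorname{supp}(y)$. Then*

$$|y|\le\frac ts\Big(\sigma+C_3\sqrt{sL}\Big),$$

*where $L=1$ if $P=\emptyset$, and $L=\log(6\sigma/s)$ otherwise.*

*Proof* Put $D=6C_1\sqrt{sL}$, and write $(\sigma+D)/s=k+\beta$ with an integer $k\ge0$ and $1\le\beta<2$. We claim that $y=y'+y''$ for nonnegative vectors $y',y''$, both binary outside $P$, such that

$$(My')_v\le\beta s\ \text{ on }\operatorname{supp}(y'),\qquad (My'')_v<ks-D/3\ \text{ on }\operatorname{supp}(y''). \tag{6}$$

If $k=0$, take $y'=y$ and $y''=0$. Otherwise, among all decompositions into nonnegative vectors binary outside $P$, choose one minimizing

$$\frac{y'^TMy'}{\beta}+\frac{y''^TMy''}{k}.$$

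If $y'_v>0$, then $(My')_v/\beta\le(My'')_v/k$. For $v\in P$, this follows by transferring a small amount from $y'_v$ to $y''_v$. For $v\notin P$, it follows by transferring the whole unit, since $M_{vv}=0$. Consequently,

$$(My')_v\le\frac{\beta\sigma}{k+\beta}\le\beta s.$$

In the same way, $y''_v>0$ implies

$$(My'')_v\le\frac{k\sigma}{k+\beta}=ks-\frac{kD}{k+\beta}<ks-\frac D3 .$$

This proves (6).

We first bound $|y'|$. Lemma 2, applied with two classes to the restriction of $y'$ to $V\setminus P$, shows that $|\operatorname{supp}(y')|\le3t$. The vector $y'/\beta$ lies in $[0,1]^n$: outside $P$ because $\beta\ge1$, and on $P$ because (6) gives $sy'_v\le\beta s$. Lemma 4 now yields

$$|y'|\le\beta t+6C_2t/\sqrt s. \tag{7}$$

Next, we bound $|y''|$, assuming $k\ge1$. If $P=\emptyset$, set $Y=y''$. Otherwise, Lemma 2 applied to the restriction of $y$ to $V\setminus P$ gives

$$|\operatorname{supp}(y)|\le(\sigma/s+1)t+t\le3\sigma t/s .$$

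Apply Lemma 3 to the fractional parts of $y''$ on $P$. Use the submatrix of $B$ with rows $\operatorname{supp}(y'')$ and columns $P$, and the parameters $N=t$, $\rho=3\sigma/s$ and $\varepsilon=\sqrt{L/s}$. The error in each row is at most $C_1(1+\sqrt{sL})\le D/3$. Let $Y$ be the result of adding back the integer parts.

In both cases, $Y$ is an integer vector with $\operatorname{supp}(Y)\subseteq\operatorname{supp}(y'')$ and $|Y|\ge|y''|-t\sqrt{L/s}$. It equals $y''$ outside $P$ and satisfies $Y_v-1\le y''_v$ on $P$. By (6), every $v\in\operatorname{supp}(Y)$ satisfies

$$(BY)_v+s(Y_v-1)\le(My'')_v+D/3<ks .$$

Lemma 2 gives $|y''|\le kt+t\sqrt{L/s}$, and this is trivially true for $k=0$ as well. Adding (7) proves the proposition with $C_3=6C_1+6C_2+1$. □

### 2.3 The second-order inequality

**Theorem 1 (Motzkin-Straus inequality for s-plex)** *Let $s\le t\le n$ and $\omega_s(G)\le t$. Then every $x\ge0$ satisfies*

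$$x^TA_Gx\le\Big(1-\frac st\Big)|x|^2+s\,q_t(x)+C\sqrt{s\log2s}\;|x|\,\|x\|_\infty. \tag{8}$$

*If the $t$ largest entries of $x$ are equal, then $\sqrt{s\log 2s}$ may be replaced by $\sqrt s$.*

*Proof* Assume $x\ne0$, and let $x_{(t)}$ be its $t$-th largest entry. Put

$$\theta_0=\min\Big\{\|x\|_\infty,\ \frac{|x|}{t\sqrt s}\Big\},\qquad\theta=\max\{\theta_0,\ x_{(t)}\}.$$

By homogeneity we may assume $\theta=1$. Then $\|x\|_\infty\ge1$, and at most $t$ entries of $x$ exceed 1. Let $\sigma_0=s|x|/t$.

If $\|x\|_\infty=1$, put $L=1$. This case includes all vectors whose $t$ largest entries are equal. If $\|x\|_\infty>1$, then $\theta_0\le 1$ forces $|x|\le t\sqrt s$, so $\sigma_0\le s^{3/2}$. In this case put $L=\log(6\sqrt s)$. In both cases let $\kappa=C_3\sqrt{sL}$.

For $0\le\sigma\le\sigma_0$, define

$$g(\sigma)=\max_y\Big\{2\sigma|y|-y^TBy-s\sum_v(y_v^2-1)_+\Big\}, \tag{9}$$

where $y$ ranges over the box $0\le y_v\le\max\{1,x_v\}$. The objective is affine in each coordinate on $[0,1]$, so some maximizer $y^\sigma$ has no entry in $(0,1)$.

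Let $P=\{v:y^\sigma_v>1\}$. Then $|P|\le t$, and $P=\emptyset$ if $\|x\|_\infty=1$. At each positive coordinate of $y^\sigma$, the left derivative of the objective is nonnegative. This means that

$$\big((B+sI_P)y^\sigma\big)_v\le\sigma\qquad\text{for all }v\in\operatorname{supp}(y^\sigma).$$

Proposition 2, used at the level $\max\{\sigma,s\}$, gives

$$|y^\sigma|\le\frac ts\big(\max\{\sigma,s\}+\kappa\big).$$

We have $g(0)=0$. For $\sigma'<\sigma$, using $y^\sigma$ as a feasible point at $\sigma'$ shows that $g(\sigma)-g(\sigma')\le2(\sigma-\sigma')|y^\sigma|$. Summing over finer and finer subdivisions of $[0,\sigma_0]$, we obtain

$$g(\sigma_0)\le\frac{2t}s\int_0^{\sigma_0}\big(\max\{\sigma,s\}+\kappa\big)\,d\sigma\le\frac ts\big(\sigma_0^2+s^2+2\kappa\sigma_0\big)=\frac st|x|^2+st+2\kappa|x| .$$

On the other hand, $y=x$ is feasible in (9). Comparing its value with this upper bound gives

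$$x^TBx\ge\frac st|x|^2-s\Big(t+\sum_v(x_v^2-1)_+\Big)-2\kappa|x| .$$

The expression in parentheses is the sum of $\max\{x_v,\theta\}^2$ over the $t$ largest entries. For those entries, $\max\{x_v,\theta\}=\max\{x_v,\theta_0\}$. The expression is therefore at most $q_t(x)+t\theta_0^2$.

Finally, $st\theta_0^2\le\sqrt s\,|x|\,\|x\|_\infty$ by the definition of $\theta_0$. Both assertions now follow from (5) and $\|x\|_\infty\ge1$. □

## 3 Bounds for the s-plex number

**Theorem 2 (Wilf's bound for s-plex)** *Let $s\le t\le n$ and $\omega_s(G)\le t$, and let $\Lambda$ be given by (4). Then*

$$\lambda_G\le pn+s-1\qquad\text{and}\qquad\lambda_G\le\Lambda+C\sqrt{s\log2s}\cdot\frac n\Lambda. \tag{10}$$

*In particular, $\lambda_G\le\Lambda+2C\sqrt{s\log2s}$ if $t\ge2s$.*

*Proof* Let $u\ge0$ be a unit eigenvector for $\lambda_G$. The first inequality follows from Proposition 1 and $|u|^2\le n$.

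Write $q_t(u)=a^2$ and $1-a^2=b^2$, with $a,b\ge0$. By the Cauchy-Schwarz inequality, $|u|\le a\sqrt t+b\sqrt{n-t}$. Since $pt+s=t$, we have

$$p|u|^2+s\,q_t(u)\le\begin{pmatrix}a&b\end{pmatrix}\begin{pmatrix}t&p\sqrt{t(n-t)}\\p\sqrt{t(n-t)}&p(n-t)\end{pmatrix}\begin{pmatrix}a\\b\end{pmatrix}. \tag{11}$$

This matrix has trace $pn+s$ and determinant $ps(n-t)$, so its larger eigenvalue is $\Lambda$. Testing it on $(1,0)$ and on $(\sqrt t,\sqrt{n-t})$ shows that $\Lambda\ge\max\{t,pn\}$.

We may assume $\lambda_G>\Lambda$. The eigenvalue equation gives $\lambda_G\|u\|_\infty\le|u|$, and so $|u|\,\|u\|_\infty\le n/\Lambda$. Substituting $u$ in (8) proves the second inequality. If $t\ge2s$, then $\Lambda\ge n/2$. □

**Theorem 3 (Turán's bound for s-plex)** *Let $s\le t\le n$ and $\omega_s(G)\le t$. Then*

$$\frac{2m}n\le\Big(1-\frac st\Big)n+\frac{st}n+C\sqrt s .$$

*Proof* Substitute $x=e$ in Theorem 1. □

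**Theorem 4 (Minimum-degree bound for s-plex)** *If $V$ is not an $s$-plex, then*

$$\omega_s(G)\ge\frac{sn}{n-1-\delta(G)+C_3\sqrt s}. \tag{12}$$

*Proof* The assumption gives $\sigma:=n-1-\delta(G)\ge s$. Apply Proposition 2 with $y=e$, $P=\emptyset$ and $t=\omega_s(G)$. □

Equivalently, a graph of maximum degree $\Delta>k\ge 1$ has an induced subgraph of maximum degree at most $k$ on at least $(k+1)n/(\Delta+O(\sqrt k))$ vertices.

## 4 Sharpness of the bounds

### 4.1 The Motzkin-Straus, Wilf and Turán bounds

Take a complete $r$-partite graph whose parts have at least $s$ vertices each, and insert a clique on $s$ vertices into every part. We call the result an *$(r,s)$-graph*. Complements of such graphs appear as examples in [3].

An $(r,s)$-graph has $s$-plex number exactly $rs$. The inserted cliques together form a clique of that size. Any larger set has at least $s+1$ vertices in some part. One of these lies outside the inserted clique, and it has at least $s$ non-neighbors in the set.

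Suppose that a vector $x\ge0$ has total weight $X_i$ on the $i$-th part, and let $K_i$ be the clique inserted there. Then

$$x^TA_Gx=|x|^2-\sum_{i=1}^rX_i^2+\sum_{i=1}^r\Big[\Big(\sum_{v\in K_i}x_v\Big)^2-\sum_{v\in K_i}x_v^2\Big]. \tag{13}$$

**Theorem 5** *Let $s\mid t$ and $2s\le t\le n$. Over all $n$-vertex graphs with $\omega_s(G)\le t$,*

$$\max\lambda_G=\Lambda+O\big(\sqrt{s\log2s}\big)\qquad\text{and}\qquad\max\frac{2m}n=pn+\frac{st}n+O(\sqrt s),$$

*with absolute implied constants.*

*Proof* The upper bounds are Theorems 2 and 3. For the lower bounds, let $r=t/s$ and take an $(r,s)$-graph whose part sizes $s+n_1,\dots,s+n_r$ differ by at most one.

Let $\nu=(n-t)/r$ be the mean of the $n_i$, and let $\phi$ be its fractional part. Then

$$\sum_i(n_i-\nu)^2=r\phi(1-\phi)\le n-t.$$

Let $x$ equal $a\ge0$ on the inserted cliques and $b\ge0$ elsewhere. It follows that $\sum_iX_i^2\le|x|^2/r+(n-t)b^2$, so (13) gives

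$$x^TA_Gx\ge p|x|^2+sta^2-\|x\|_2^2 .$$

Maximizing over unit vectors of this form, as in (11), gives $\lambda_G\ge\Lambda-1$. Taking $a=b=1$ gives $2m/n\ge pn+st/n-1$. □

When $s\mid t$, inequality (8) is in fact sharp for each individual vector whose weight is sufficiently spread out.

**Proposition 3** *Let $t=rs\le n$, and let $x\ge0$ satisfy $|x|=1$ and $\|x\|_\infty\le\min\{1/t,\,s^{-3/2}\}$. Then some graph $G$ on $V$ with $\omega_s(G)=t$ satisfies*

$$x^TA_Gx\ge p+s\,q_t(x)-3\sqrt s\,\|x\|_\infty.$$

*Proof* Sort the vertices by decreasing weight, and divide the first $t$ of them into consecutive groups $K_1,\dots,K_r$ of size $s$. Start the $i$-th part with $K_i$, whose weight is at most $1/r$. Add each remaining vertex to a currently lightest part. The resulting $(r,s)$-graph satisfies

$$\sum_iX_i^2\le\max_iX_i\le1/r+\|x\|_\infty .$$

Let $w_i$ be the difference between the largest and smallest weights in $K_i$. The variance of these weights is at most $w_i^2/4$, so

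$$\Big(\sum_{v\in K_i}x_v\Big)^2\ge s\sum_{v\in K_i}x_v^2-\frac{s^2w_i^2}4 .$$

Since $\sum_iw_i\le\|x\|_\infty$ and $q_t(x)\le\|x\|_\infty$, equation (13) gives

$$x^TA_Gx\ge p+s\,q_t(x)-2\|x\|_\infty-s^2\|x\|_\infty^2/4.$$

The claim follows from $\|x\|_\infty\le s^{-3/2}$. □

For fixed $s$ and $t$ with $s\nmid t$, the coefficient $p$ is not attained. By the Erdős-Stone theorem [5], the limiting edge density is then $1-1/\lfloor t/s\rfloor$. This effect disappears for $s$-plexes of linear size.

**Theorem 6** *Suppose that $s\le t\le n$, that $n\to\infty$, and that $s/n$ and $t/n$ tend to positive limits. Over all $n$-vertex graphs with $\omega_s(G)\le t$,*

$$\max\lambda_G=\Lambda+o(n).$$

*Proof* The upper bound follows from (10), since $\Lambda\ge t$.

For the lower bound, fix $0<\eta<1$ and let $\pi=\min\{1,(1+\eta)s/t\}$. Make a set $K$ of $k=\lfloor(1-\eta)t\rfloor$ vertices a clique. Let every other pair be a non-edge independently with probability $\pi$.

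Consider a set $S$ of $t+1$ vertices, and put $U=S\setminus K$, so that $|U|\ge\eta t$. If $\pi=1$, every vertex of $U$ has $t\ge s$ non-neighbors in $S$, and $S$ is not an $s$-plex.

Otherwise, let $Z$ be the sum of the degrees in $\bar G[S]$ of the vertices of $U$. Its mean is $(1+\eta)s|U|$, whereas an $s$-plex would have $Z<s|U|$. This requires a deviation of at least $\eta^2st=\Omega(n^2)$. Since $Z$ is a sum of at most $n^2$ independent variables in $[0,2]$, Hoeffding's inequality bounds the probability by $\exp(-\Omega(n^2))$.

Subsets of $s$-plexes are $s$-plexes. A union bound over $S$ therefore shows that $\omega_s(G)\le t$ with probability tending to one.

With probability tending to one, the edge densities inside $V\setminus K$ and between $K$ and $V\setminus K$ are both $1-\pi+o(1)$. Now test $A_G$ on vectors constant on these two sets. We find that $\lambda_G$ is at least, up to $o(n)$, the larger eigenvalue of the matrix in (11) with $t$ replaced by $k$ and $p$ by $1-\pi$. Letting $\eta\to0$ completes the proof. □

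A set of $k$ vertices is a degree-based *$\gamma$-quasi-clique* if it induces minimum degree at least $\gamma(k-1)$. This is the same as being an $s$-plex with $s=k-\lceil\gamma(k-1)\rceil$. Thus, for fixed $\gamma,\tau\in(0,1)$, Theorem 6 shows that the maximum spectral radius of a graph with no such set of size $\lceil\tau n\rceil$ is

$$\frac n2\Big(\gamma+(1-\gamma)\tau+\sqrt{(\gamma-(1-\gamma)\tau)^2+4\gamma(1-\gamma)\tau^2}+o(1)\Big).$$

### 4.2 The minimum-degree bound

Complete multipartite graphs might suggest that the ceiling in (2) can be dropped at the cost of a bounded correction. We show that the correction in (12) is needed.

**Theorem 7** *For every sufficiently large $s$, there are arbitrarily large regular graphs $G$ such that $V$ is not an $s$-plex and*

$$\omega_s(G)<\frac{sn}{n-1-\delta(G)+\sqrt s/99}.$$

*Proof* Let $d\ge s$ be the least integer for which

$$h:=d-s+1\ge(d-\sqrt d)/100.$$

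For large $s$ we have $d>s$, and minimality gives $d-s<(d-\sqrt d)/100$. Hence

$$s>0.99\,(d+\sqrt d/99). \tag{14}$$

Let $n\to\infty$ through multiples of 100. By (14), it suffices to find a $d$-regular graph $H$ in which no set of $0.99n$ vertices induces maximum degree less than $s$, and to take $G=\bar H$.

Generate $H$ by giving each vertex $d$ half-edges and pairing all half-edges uniformly at random. We use two known facts for fixed $d\ge3$.

- The result is simple with probability bounded away from zero, and conditional on this it is a uniformly random $d$-regular graph [2].
- For every $\varepsilon>0$, a uniformly random $d$-regular graph has least eigenvalue at least $-2\sqrt{d-1}-\varepsilon$ with probability tending to one [7].

Thus, with probability bounded away from zero, $H$ is simple and its Laplacian eigenvalues are at most $d+2\sqrt d$. In that event, every partition $V=R\cup S$ with $|R|=n/100$ satisfies

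$$e_H(R,S)\le(d+2\sqrt d)\frac{|R||S|}n=\pi d|S|,\qquad\text{where }\pi:=\frac{1+2/\sqrt d}{100}. \tag{15}$$

Fix such a partition, and work in the unconditioned pairing model. Let $X$ be the set of half-edges at $S$ that are paired with half-edges at $R$. The set $S$ induces maximum degree less than $s$ exactly when $X$ contains at least $h$ half-edges at every vertex of $S$. Call this increasing property $\mathcal A$.

By symmetry, $X$ is a uniformly random subset of the $d|S|$ half-edges at $S$, given its size. So the probability that both $\mathcal A$ and (15) hold is at most the probability that a uniform subset of size $j=\lfloor\pi d|S|\rfloor$ has property $\mathcal A$.

Now choose each half-edge independently with probability $\pi$. A binomial variable is at least the floor of its mean with probability at least $1/2$, so this choice produces at least $j$ half-edges with probability at least $1/2$. By monotonicity,

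$$\Pr\big(\mathcal A\text{ and }(15)\big)\le2\Pr\big(\mathrm{Bin}(d,\pi)\ge h\big)^{0.99n}.$$

We have $h\ge\pi d-0.03\sqrt d$, and the standard deviation of $\mathrm{Bin}(d,\pi)$ is asymptotic to $\sqrt{0.0099\,d}$. By the central limit theorem, $\Pr(\mathrm{Bin}(d,\pi)\ge h)<2/3$ for large $d$.

There are $\binom n{n/100}\le\exp(0.06n)$ partitions, while $(2/3)^{0.99n}\le\exp(-0.4n)$. The probability that some partition satisfies both $\mathcal A$ and (15) therefore tends to zero. Hence the required graph $H$ exists for all large multiples $n$ of 100. □

## 5 Conclusion

We have proved a Motzkin-Straus inequality for $s$-plexes whose second-order term involves only the $t$ largest weights. For $s\mid t$ and $t\ge 2s$, it shows that Turán graphs with an $s$-clique inserted in each part maximize the spectral radius up to $O(\sqrt{s\log2s})$, at every order $n\ge t$. For $s$ and $t$ linear in $n$, it gives the asymptotic maximum at every ratio $t/s\ge1$. For minimum degree, the best correction that depends only on $s$ has order exactly $\sqrt s$.

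Two questions remain. First, we do not know whether the error terms in Theorem 5 can be replaced by $O(1)$. By Theorem 7, this cannot be achieved by strengthening Proposition 2 alone. Second, the graphs in Theorem 7 have $n-\delta(G)$ only slightly larger than $s$. It is open whether a bounded correction suffices in (12) once $n-\delta(G)\ge2s$.

## References

1. E. Bellesso, I. M. Bomze, and F. Rinaldi. Breaking the odd cycle: regularization and first-order optimization for the maximum $s$-plex problem. arXiv:2610.10205, 2026.
2. B. Bollobás. A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. *European Journal of Combinatorics*, 1:311–316, 1980.
3. Y. Caro and A. Hansberg. New approach to the $k$-independence number of a graph. *Electronic Journal of Combinatorics*, 20(1):P33, 2013.
4. P. Erdős, T. Łuczak, and J. Spencer. Subgraphs of large minimal degree. In *Random Graphs*, volume 2, pages 59–66. Wiley, 1992.
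5. P. Erdős and A. H. Stone. On the structure of linear graphs. *Bulletin of the American Mathematical Society*, 52:1087–1091, 1946.
6. V. Falgas-Ravry, K. Markström, and J. Verstraëte. Full subgraphs. *Journal of Graph Theory*, 88:411–427, 2018.
7. J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Memoirs of the American Mathematical Society*, 195(910), 2008.
8. G. Hopkins and W. Staton. Vertex partitions and $k$-small subsets of graphs. *Ars Combinatoria*, 22:19–24, 1986.
9. S. Kogan. New results on $k$-independence of graphs. *Electronic Journal of Combinatorics*, 24(2):P2.15, 2017.
10. L. Lovász. On decomposition of graphs. *Studia Scientiarum Mathematicarum Hungarica*, 1:237–238, 1966.
11. S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing*, 44:1573–1582, 2015.
12. T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 17:533–540, 1965.
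13. S. B. Seidman and B. L. Foster. A graph theoretic generalization of the clique concept. *Journal of Mathematical Sociology*, 6:139–154, 1978.
14. J. Spencer. Six standard deviations suffice. *Transactions of the American Mathematical Society*, 289:679–706, 1985.
15. V. Stozhkov, A. Buchanan, S. Butenko, and V. Boginski. Continuous cubic formulations for cluster detection problems in networks. *Mathematical Programming*, 196:279–307, 2022.
16. P. Turán. On an extremal problem in graph theory. *Matematikai és Fizikai Lapok*, 48:436–452, 1941. In Hungarian.
17. H. S. Wilf. Spectral bounds for the clique and independence numbers of graphs. *Journal of Combinatorial Theory, Series B*, 40:113–117, 1986.
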